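\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathscr{B}_2}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\EST}{\mathsf{EST}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Utility Loss in Locally Private Decentralized Optimization\\
for Arbitrary Constraints and Gradient Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private convex optimization can avoid a polynomial dependence on the dimension when the constraint is small, or when the gradients are structured. We determine how the two effects combine. For every compact convex constraint and every symmetric convex set containing the gradients of the global objective, one quantity gives the optimal utility loss under local differential privacy with Euclidean sensitivity. It is the Gaussian width of a surrogate constraint, scaled by the noise level, plus the distance to the true constraint as measured by the gradients. The characterization holds at every network size and against all interactive protocols. It is tight up to a single logarithm that is bounded independently of the dimension, and we show that this logarithm cannot be removed. The lower bound uses only linear losses, and it is proved by feeding a protocol its own output. The same argument gives, up to that logarithm, the minimax rate for estimating a Gaussian mean over any symmetric convex set in any norm.
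\end{abstract}

\section{Introduction}
In decentralized learning, agents minimize the average of their local objectives by exchanging messages. Local differential privacy (LDP) protects an agent even if all the others pool what they have seen. Its price is usually a power of the dimension $d$, and for Lipschitz losses on a Euclidean ball this price must be paid \cite{BST,DJW}.

Two kinds of structure are known to help. The first is a small constraint. Talwar, Thakurta and Zhang \cite{TTZ} obtained bounds in which the Gaussian width of the constraint takes the place of $\sqrt d$. The second is a small set of gradients, as for low-rank generalized linear models \cite{JT,SSTT}, objectives that vary mostly along a few directions \cite{Li}, and sparse gradients \cite{Ghazi}. Xiao, Ye and Devadas \cite{XYD} asked whether a locally private decentralized method can handle \emph{arbitrary} closed convex constraints without an explicit dependence on $d$. They gave bounds for smooth and strongly convex objectives that are generalized linear or have gradients bounded in $l_1$. These are all sufficient conditions. Matching lower bounds are known mainly for particular families such as $l_p$ balls \cite{AFKT,BGN,ACMT,Ghazi}. Characterizations for general sets exist for linear queries, where the shape of the data universe also defines the sensitivity. They lose logarithms of the number of queries or of the universe size \cite{Nikolov,ENU}, which are polynomial in $d$ for convex bodies, or they lose powers of the accuracy \cite{BBNS}.

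A general answer has to deal with a classical statistical question. With linear losses and Gaussian noise, the task is close to estimating a Gaussian mean from a convex set, with the error measured in a norm given by the constraint. The minimax rate of that problem is known for a single linear functional \cite{Donoho}, for $l_p$ balls \cite{DJ} and for Euclidean error \cite{Neykov}. It is known up to logarithms of the description size for sets and norms with certain semidefinite descriptions \cite{JN}. We know of no earlier characterization for an arbitrary set and an arbitrary norm. This paper gives one for both problems.

\textbf{Problem Statement}: There are $N$ agents in a connected network, and agent $i$ holds a differentiable convex function $f_i$ on $\R^d$. They wish to solve
\begin{equation}
\min_{x\in\C}\;F(x),\qquad F=\frac1N\sum_{i=1}^N f_i,
\end{equation}
where $\C$ is a nonempty compact convex set. The structure of the objective is described by a compact convex set $\G=-\G$ of Euclidean radius $R>0$. The \emph{utility loss} of a protocol with output $\hat x\in\C$ is the supremum of $\E F(\hat x)-\min_\C F$ over all inputs with $\nabla F(x)\in\G$ for every $x\in\C$. Only the average $F$ has to satisfy this condition, and privacy must hold whether or not it does.

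We write $\norm{\cdot}$ for the Euclidean norm and $Z$ for a standard Gaussian vector. The support function of a compact set $A$ is $h_A(\theta)=\max_{a\in A}\ip{\theta}{a}$, and its Gaussian width is $w(A)=\E h_A(Z)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\textbf{Differential Privacy}: A protocol has finitely many rounds. In each round one agent, chosen on the basis of the past, sends a message that depends on its function, its private coins and the past. Agents may speak any number of times. The transcript consists of all messages and public coins, and it determines the output. We treat two privacy requirements on the transcript, each with its own noise level $\sigma$.
\begin{itemize}
\item \emph{Model I (bounded sensitivity).} As in \cite[Section 4]{XYD}, two inputs are adjacent if they differ in one function and $\sup_{x\in\C}\norm{\nabla f_i(x)-\nabla\hat f_i(x)}\le\B$. We require $\rho$-concentrated privacy \cite{BS}: for adjacent inputs and all $\lambda>1$, the R\'enyi divergence of order $\lambda$ between the transcripts is at most $\lambda\rho$. Here $0<\rho\le1$ and $\sigma=\B/\sqrt{2N\rho}$. The case $N=1$ is the central model.
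\item \emph{Model II (whole function).} Every $f_i$ has gradients of norm at most $1$ on $\C$, and $R\le1$. The transcript must be $(\epsilon,\delta)$-differentially private under any change of one function. Here $0<\epsilon\le1$, $0\le\delta\le\epsilon/(800N^2)$ and $\sigma=1/(\epsilon\sqrt N)$.
\end{itemize}
In either model, $\OPT(\G,\C)$ is the infimum of the utility loss over all private protocols. A linear change of variables covers any ellipsoidal sensitivity.

\textbf{Methodology Overview}: A linear objective with slope in $\G$ measures displacements by the seminorm $|x|_\G=h_\G(x)$. Let $d_\G$ be the Hausdorff distance in this seminorm. Our quantity is
\begin{equation}
\label{W}
\boxed{\;W_\sigma(\G,\C)=\inf_{A}\big\{\sigma\,w(A)+d_\G(A,\C)\big\}\;}
\end{equation}
where $A$ ranges over the nonempty compact subsets of $\R^d$. The algorithm optimizes over the surrogate $A$ and rounds each iterate to $\C$. It pays the first term for the noise and the second for the rounding.

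The main work is to show that no protocol does much better. By duality, $W_\sigma$ is witnessed by a subgaussian random vector $D\in\G$ for which $\E h_\C(D)$ is large. The law of $D$ need not be a hard prior, because one part of $D$ may give away another. We therefore run the given protocol on the objective $-\ip{D}{x}$, and replace $D$ by its conditional mean given the output:
\begin{equation}
\label{feedback}
\boxed{\;D_{j+1}=\E[D_j\mid \hat x_j],\qquad \hat x_j=\text{output on the objective }-\ip{D_j}{\cdot}\;}
\end{equation}
The new vector is still subgaussian and still lies in $\G$. Accuracy implies that $\E h_\C(D_j)$ drops by no more than the utility loss. Privacy implies that $\E\norm{D_j}^2$ drops by a constant factor. After logarithmically many steps almost nothing is left of $D$, so the utility loss cannot have been small.

\textbf{Contribution and organization}: Put $L=\log_2\big(2+\min\{R/\sigma,\sqrt d\}\big)$. In Model II, $L\le\log_2(2+\epsilon\sqrt N)$ in every dimension.
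\begin{enumerate}[label=(\roman*)]
\item For every $\G$ and $\C$, and in both models,
\[
W_\sigma(\G,\C)/L\;\lesssim\;\OPT(\G,\C)\;\lesssim\;W_\sigma(\G,\C)
\]
(Theorems \ref{upper} and \ref{lower}). The factor $L$ cannot be replaced by $o(L/\log L)$ (Theorem \ref{sharp}). Section 2 gives the algorithm and the information bound for arbitrary protocols. Section 3 gives the two bounds.
\item Section 4 turns to high dimensions. We bound the loss for arbitrary constraints in terms of $w(\G)$, which strengthens the $l_1$ bound of \cite{XYD} (Theorem \ref{gradside}). We find exactly which pairs of $l_p$ balls avoid a polynomial dependence on $d$ (Theorem \ref{lp}). Finally, $W_\sigma$ is also the rate of Gaussian mean estimation in any norm and of online convex optimization with Gaussian gradient noise (Theorem \ref{gauss}).
\end{enumerate}
The results concern the attainable loss. We do not claim that a good surrogate can be computed efficiently for every pair of sets.

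\section{Algorithm Description and Privacy Analysis}
Since $\C$ is convex, passing to the convex hull of $A$ increases neither term of (\ref{W}). We may thus run Algorithm \ref{alg} with a convex surrogate. The update is the Gaussian-smoothed form of following the perturbed leader \cite{ALST}. Rounding in the seminorm $|\cdot|_\G$ extends the $l_\infty$ projection that \cite{Ghazi} uses for sparse gradients. All messages are public, so they can be relayed over any connected graph.

\begin{algorithm}[t]
\caption{Private Optimization over a Surrogate Constraint}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Local functions $f_1,\dots,f_N$, a compact convex set $A$, parameters $K$ and $\eta$. Set $s^0=0$.
\FOR{$k=1,\dots,K$}
\STATE All agents compute $a^k=\E_Z\big[\arg\max_{a\in A}\ip{a}{s^{k-1}+\eta Z}\big]$ and a point $x^k\in\C$ minimizing $|x^k-a^k|_\G$.
\STATE {\bfseries Model I:} Each agent sends $\nabla f_i(x^k)+\sigma\sqrt{NK}\,Z^k_i$, with fresh Gaussian noise. Let $y^k$ be the average.
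\STATE {\bfseries Model II:} Public coins choose a uniformly random agent $i$. If it is chosen for the $j$th time, it sends $y^k=\mathcal R_{\epsilon/(j(j+1))}(\nabla f_i(x^k))$.
\STATE Set $s^k=s^{k-1}-y^k$.
\ENDFOR
\STATE {\bfseries Output:} $\hat x=\frac1K\sum_k x^k$.
\end{algorithmic}
\end{algorithm}

The randomizer $\mathcal R_{\epsilon'}$ is the Gaussian variant \cite{BBNS} of the one in \cite{DJW}. Given $\norm g\le1$, draw a unit vector $U$ with $\E U=g$. Let $\xi=\tanh(\epsilon'/2)$, and draw $Y$ with density $1+\xi\,\mathrm{sign}\ip{U}{y}$ relative to the standard Gaussian measure. Return $\xi^{-1}\sqrt{\pi/2}\,Y$, which has mean $g$.

\begin{thm}
\label{privacy}
Algorithm \ref{alg} is private in both models. In Model II it satisfies pure $\epsilon$-LDP.
\end{thm}
Indeed, in Model I each round costs an agent $\B^2/(2\sigma^2NK)=\rho/K$, and these costs add \cite{BS}. In Model II, two output densities of $\mathcal R_{\epsilon'}$ have ratio at most $(1+\xi)/(1-\xi)=e^{\epsilon'}$, and $\sum_j\epsilon/(j(j+1))=\epsilon$.

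For the lower bound we need to know what privacy forces on an \emph{arbitrary} protocol. The following definition records the three properties that we use.

\begin{definition}
\label{response}
Let $\kappa\ge1$. An $(\alpha,\kappa)$-response consists of distributions $(P_\theta)_{\theta\in\G}$ and $Q$ on $\C$ such that, for all $\theta\in\G$,
\begin{enumerate}[label=(\alph*)]
\item $h_\C(\theta)-\E_{x\sim P_\theta}\ip{\theta}{x}\le\alpha$;
\item $\KL(P_\theta\|Q)\le\kappa(1+\norm\theta^2/\sigma^2)$;
\item $h_\C(\theta)+h_\C(-\theta)\le\kappa\alpha$ if $\norm\theta\le\sigma/\kappa$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{info}
In either model, suppose that a private protocol has utility loss at most $\alpha$ on linear inputs. Then a $(2\alpha,400)$-response exists.
\end{lemma}
The proof is in Appendix \ref{app:info}. It relies on the product form of transcript distributions, a standard tool for interactive lower bounds \cite{BGMNW,DR}.

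\section{Convergence and Optimality Analysis}
We begin with the guarantee of Algorithm \ref{alg}, proved in Appendix \ref{app:upper}. It needs neither smoothness nor strong convexity.

\begin{thm}
\label{upper}
In Model I, Algorithm \ref{alg} with $K\ge R^2/\sigma^2$ and $\eta=\sigma K$ has utility loss at most $2\sigma w(A)+2d_\G(A,\C)$. In Model II, with $K=N$ and a suitable $\eta\asymp\sqrt N/\epsilon$, the loss is $O(\sigma w(A))+2d_\G(A,\C)$. Hence $\OPT(\G,\C)\lesssim W_\sigma(\G,\C)$, with constant $2$ in Model I.
\end{thm}

We reach the converse in two steps. The first is a dual form of (\ref{W}). Call a random vector $D$ \emph{$\tau$-admissible} if $D\in\G$ almost surely and $D=\tau\,\E[Z\mid M]$ for some finitely valued random variable $M$ coupled with $Z$. Define
\begin{equation}
W^*_\tau(\G,\C)=\sup\{\E h_\C(D):\ D\text{ is $\tau$-admissible}\}.
\end{equation}
Without the condition $D\in\G$ this is $\tau w(\C)$, written in terms of couplings as in Fernique's work \cite{Fernique}.

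\begin{lemma}
\label{dual}
For every $\tau>0$, $W^*_\tau(\G,\C)\le W_\tau(\G,\C)\le2W^*_\tau(\G,\C)$.
\end{lemma}

The second step is the iteration (\ref{feedback}). Each step of it uses the familiar bound on selection bias by mutual information \cite{RZ}.

\begin{lemma}
\label{key}
If an $(\alpha,\kappa)$-response exists, then $W_\sigma(\G,\C)\le12\sqrt\kappa\,(L+\kappa^2)\,\alpha$.
\end{lemma}

The two lemmas are proved in Appendices \ref{app:dual} and \ref{app:key}. Lemmas \ref{info} and \ref{key} together give our main result.

\begin{thm}
\label{lower}
In either model, for every $\G$ and $\C$, every private protocol has utility loss $\gtrsim W_\sigma(\G,\C)/L$. This holds even if all $f_i$ are linear.
\end{thm}

Thus, in every geometry, general convex losses are harder than linear ones by at most a factor $O(L)$. A smoothness assumption can therefore gain no more than this factor. The same is true of any refinement of the protocol, such as reshaped noise, random aggregation weights, adaptively chosen randomizers, or the use of more than first-order information.

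The remaining logarithm belongs to the problem, as we show in Appendix \ref{app:sharp}.

\begin{thm}
\label{sharp}
In Model I with $\sigma=1$, there are pairs $(\G,\C)$ with $L$ arbitrarily large such that $\OPT(\G,\C)\le5$ and $W_1(\G,\C)\gtrsim L/\log L$.
\end{thm}

\section{Utility Loss in High Dimensions}
The choice $A=\C$ gives $W_\sigma\le\sigma w(\C)$, the bound from the side of the constraint. The dual form gives a bound from the side of the gradients, which is the kind asked for in \cite{XYD}.

\begin{thm}
\label{gradside}
If $\C$ lies in a Euclidean ball of radius $r$, then $W_\sigma(\G,\C)\le2r\sqrt{\sigma w(\G)}$. In Model I, if $F$ is also known to be $m$-strongly convex on $\C$, then for every $\C$ there is a private protocol with utility loss
\[
O\Big(\frac{\sigma\,w(\G)}{m}\log\big(2+R/\sigma\big)\Big).
\]
\end{thm}
For gradients with $l_1$ norm at most $C_1$ we have $w(\G)\le C_1\sqrt{2\ln 2d}$. Taking $\rho\asymp\epsilon^2/\log(1/\delta)$ gives $(\epsilon,\delta)$-LDP \cite{BS}, with loss $\widetilde O\big(C_1\B/(m\epsilon\sqrt N)\big)$. In our normalization, Theorem 4.2 of \cite{XYD} states $\widetilde O\big(\sqrt{M/m}\cdot C_1\mathscr B_1/(m\epsilon)\big)$ for $M$-smooth functions of $l_1$ sensitivity $\mathscr B_1\ge\B$. We remove the smoothness assumption and the condition number, and we gain a factor $\sqrt N$. Our iterates are also feasible, whereas that analysis omits the projection step.

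Both $w(\C)$ and $w(\G)$ can be polynomial in $d$ while the optimal loss is not. The next result locates the boundary for $l_p$ balls.

\begin{thm}
\label{lp}
Let $\G$ and $\C$ be the unit balls of $l_p$ and $l_q$, with $1\le p<\infty$ and $1\le q\le\infty$, and let $1/q+1/q'=1$. Put $u=\sigma\sqrt{2\ln2d}$, and suppose that $u\le1$ and $d\ge u^{-2p}$. If $1/p+1/q>1$, then $W_\sigma\asymp u^{1-p/q'}$. Otherwise $W_\sigma\gtrsim1$.
\end{thm}
The case $p=q=2$ agrees with the known fact that a generalized linear form alone does not remove the dimension under arbitrary constraints \cite{BST,SSTT}. Theorems \ref{gradside} and \ref{lp} are proved in Appendix \ref{app:ex}.

The rate $u^{1-p/q'}$ is the one that Donoho and Johnstone \cite{DJ} found for Gaussian estimation over $l_p$ balls. This agreement holds in every geometry.

\begin{thm}
\label{gauss}
\begin{enumerate}[label=(\roman*)]
\item Let $\sigma>0$, and let $\norm{\cdot}_X$ be any norm, with dual unit ball $\C$. Let
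\[
\EST=\inf_{\hat\theta}\sup_{\theta\in\G}\E\norm{\hat\theta(\theta+\sigma Z)-\theta}_X .
\]
Then $W_\sigma(\G,\C)/L\lesssim\EST\le2W_\sigma(\G,\C)$.
\item For integers $k\ge0$, let $e_k$ be the least radius of $2^k$ balls of $\norm{\cdot}_X$ that cover $\{\theta\in\G:\norm\theta\le\sigma\sqrt{k+1}\}$. Then $\sup_ke_k\lesssim\EST\lesssim L\sup_ke_k$.
\item Let $\C$ be any compact convex set. Consider $K$ rounds of online convex optimization over $\C$, with gradients in $\G$ that are observed with independent $\mathcal N(0,\tau^2I)$ noise, where $\tau\ge R$. With $\sigma=\tau/\sqrt K$, the minimax expected regret is at most $2KW_\sigma(\G,\C)$ and is $\gtrsim KW_\sigma(\G,\C)/L$.
\end{enumerate}
\end{thm}
The estimator in (i) is a polyhedral estimate in the sense of Juditsky and Nemirovski \cite{JN} when $A$ is finite, and finite sets suffice in (\ref{W}). Such estimates are therefore nearly minimax for every symmetric convex set and every norm. Part (ii) says that the local Fano method is tight up to a factor $O(L)$ for all of these problems. Its term $e_0$ is the modulus of continuity that governs a single linear functional \cite{Donoho}. The proof is in Appendix \ref{app:gauss}.

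\section{Conclusion}
With Euclidean sensitivity, private optimization has small loss precisely when the gradients cannot distinguish the constraint from a set of small Gaussian width. The quantity $W_\sigma$ makes this exact up to one logarithm, for all constraints, all symmetric gradient sets and all interactive protocols. Our lower bound does not cover non-ellipsoidal sensitivities, or the easier problem in which every single agent is known to have gradients in $\G$. For $(\epsilon,\delta)$-privacy we have proved it only in Model II.

\appendix

\section{Proof of Lemma \ref{info}}
\label{app:info}
We say that agent $i$ \emph{holds} $v$ if $f_i=-\ip{v}{\cdot}$. If the vectors held have average $\theta$, the loss at $x$ is $h_\C(\theta)-\ip\theta x\ge0$. The losses for $\theta$ and $-\theta$ add up to $h_\C(\theta)+h_\C(-\theta)$ at every $x$. So if two output distributions have expected losses at most $\alpha'$ for $\theta$ and $-\theta$ respectively, and their total variation distance is at most $3/4$, then
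\begin{equation}
\label{twopoint}
h_\C(\theta)+h_\C(-\theta)\le8\alpha' .
\end{equation}

\textbf{The inputs.} In Model II set $\B=1$. Fix $\theta\in\G$, and let
\[
k=\min\big\{N,\max\{1,\lceil N\norm\theta/\B\rceil\}\big\},\qquad v=N\theta/k .
\]
Split the agents into $k$ groups, each of size at least $N/(2k)$. Independently in each group, one uniformly random agent holds $v$ and the others hold $0$. The average is exactly $\theta$. If $\norm\theta\le\B$, which is always so in Model II, then $\norm v\le\B$ and $k^2\le2+2N^2\norm\theta^2/\B^2$. Otherwise every agent holds $\theta$.

Let $T_\theta$ be the law of the transcript, so that $T_0$ is its law when all agents hold $0$. Let $T^S$ be its law when group $S$ is set to $0$ and the other groups are as in $T_\theta$. Write $\E^S$ for expectation under $T^S$.

Each message depends only on the past and on the input and private coins of its sender. Hence, on inputs in $\{0,v\}^N$, the transcript $\pi$ has a density of the form $\prod_iq_i(\pi\mid v_i)$ with respect to a fixed measure. Put
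\[
\Lambda_i=\frac{q_i(\pi\mid v)}{q_i(\pi\mid0)},\qquad \Lambda_S=\frac1{|S|}\sum_{i\in S}\Lambda_i .
\]
Wherever all $\Lambda_i$ are positive and finite, independence of the groups gives
\begin{equation}
\label{product}
\frac{dT_\theta}{dT_0}=\prod_S\Lambda_S,\qquad\frac{dT_\theta}{dT^S}=\Lambda_S .
\end{equation}

\textbf{Model I.} All these laws are mutually absolutely continuous, so (\ref{product}) gives $\KL(T_\theta\|T_0)=\sum_S\KL(T_\theta\|T^S)$.

Suppose that $\norm\theta>\B$. By group privacy \cite{BS}, inputs joined by a chain of $t$ adjacent pairs have divergence at most $t^2\rho$. The sum is thus at most $N\rho\lceil\norm\theta/\B\rceil^2\le2\norm\theta^2/\sigma^2$.

Suppose that $\norm\theta\le\B$. For distinct $i,i'\in S$, the product $\Lambda_i\Lambda_{i'}$ is the density, relative to $T^S$, of the transcript when both agents hold $v$. So $\E^S\Lambda_i\Lambda_{i'}=1$. Privacy at order $2$, applied for each fixed input of the other groups, gives $\E^S\Lambda_i^2\le e^{2\rho}$. Therefore
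\[
\KL(T_\theta\|T^S)\le\E^S\Lambda_S^2-1\le\frac{e^{2\rho}-1}{|S|}\le\frac{14\rho k}{N}.
\]
In both cases,
\begin{equation}
\label{klone}
\KL(T_\theta\|T_0)\le14\norm\theta^2/\sigma^2+28\rho/N .
\end{equation}
Let $P_\theta$ and $Q$ be the laws of the output under $T_\theta$ and $T_0$. Then (a) and (b) hold.

For (c), let $\norm\theta\le\sigma/30$. If $N\ge448\rho$, the bound (\ref{klone}) is at most $1/8$. By Pinsker's inequality, $T_\theta$ and $T_{-\theta}$ are then each within total variation $1/4$ of $T_0$. If $N<448\rho$, then $2N\norm\theta\le\B$. Let one agent hold $N\theta$ or $-N\theta$, and let the others hold $0$. These two inputs are adjacent, so their transcripts are within total variation $\sqrt{\rho/2}<3/4$. In both cases (\ref{twopoint}) gives (c).

\textbf{Model II.} Let $T,T'$ be the transcript laws for two inputs in $\{0,v\}^N$ that differ only in that agent $i$ holds $v$ in the first and $0$ in the second. For $H=\{\Lambda_i>e^{2\epsilon}\}$ we have
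\[
T(H)\le e^\epsilon T'(H)+\delta\le e^{-\epsilon}T(H)+\delta,
\]
so $T'(H)\le T(H)\le2\delta/\epsilon$. The event $\{\Lambda_i<e^{-2\epsilon}\}$ is symmetric. Hence
\[
\mathcal E=\{e^{-2\epsilon}\le\Lambda_i\le e^{2\epsilon}\text{ for all }i\}
\]
has probability at least $1-\beta$ under every input in $\{0,v\}^N$, where $\beta=4N\delta/\epsilon\le1/(200N)$.

For distinct $i,i'\in S$, each of $\E^S[1_{\mathcal E}]$, $\E^S[1_{\mathcal E}\Lambda_i]$ and $\E^S[1_{\mathcal E}\Lambda_i\Lambda_{i'}]$ is the probability of $\mathcal E$ under a mixture of such inputs. Each therefore lies in $[1-\beta,1]$. It follows that $\E^S[1_{\mathcal E}(\Lambda_i-1)]\le\beta$ and $\E^S[1_{\mathcal E}(\Lambda_i-1)(\Lambda_{i'}-1)]\le2\beta$. Also $|\Lambda_i-1|\le7\epsilon$ on $\mathcal E$. Since $x\ln x\le(x-1)+(x-1)^2$,
\[
\E_{T_\theta}[1_{\mathcal E}\ln\Lambda_S]=\E^S[1_{\mathcal E}\Lambda_S\ln\Lambda_S]\le\frac{49\epsilon^2}{|S|}+3\beta .
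\]
Let $\widetilde T_\theta$ be $T_\theta$ conditioned on $\mathcal E$. Summing over the groups and using (\ref{product}),
\[
\KL(\widetilde T_\theta\|T_0)\le\frac{98\epsilon^2k^2/N+3N\beta}{1-\beta}+\ln\frac1{1-\beta}
\le392\Big(\frac{\norm\theta^2}{\sigma^2}+\frac{\epsilon^2}N\Big)+\frac1{25}.
\]
Let $P_\theta$ and $Q$ be the laws of the output under $\widetilde T_\theta$ and $T_0$. Then (b) holds. The loss is nonnegative, so conditioning at most doubles its mean, and (a) holds with $2\alpha$.

For (c), let $\norm\theta\le\sigma/100$. If $N\ge10^4\epsilon^2$, the last bound is at most $1/8$, and we use Pinsker's inequality as before. Otherwise $\norm{N\theta}\le1$, and one agent can hold $\pm N\theta$. The two transcripts are then within total variation $1-e^{-\epsilon}+\delta<3/4$. Again (\ref{twopoint}) gives (c). \hfill$\square$

\section{Proof of Theorem \ref{upper}}
\label{app:upper}
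Write $w=w(A)$ and $\Phi(s)=\E h_A(s+\eta Z)$. This function is smooth and convex, and $a^k=\nabla\Phi(s^{k-1})\in A$. Gaussian integration by parts gives $\nabla^2\Phi(s)=\eta^{-1}\E[\nabla h_A(s+\eta Z)Z^{\mathsf T}]$. Since $\nabla h_A$ takes values in $A$,
\[
\norm{\nabla^2\Phi(s)}_{\rm op}\le\mathrm{tr}\,\nabla^2\Phi(s)\le\eta^{-1}\E h_A(Z)=w/\eta .
\]
Let $\Delta(s,y)=\Phi(s-y)-\Phi(s)+\ip{\nabla\Phi(s)}{y}\ge0$. We bound a deterministic step $g$ by Taylor's theorem and the operator norm, and a Gaussian step by the heat equation and the trace. This gives
\begin{equation}
\label{bregman}
\E\,\Delta(s,g+\tau Z)\le\frac w{2\eta}\big(\norm g^2+\tau^2\big).
\end{equation}

Let $g^k=\nabla F(x^k)$. In both models this is the conditional mean of $y^k$ given the past. Suppose that $\E\Delta(s^{k-1},y^k)\le wV^2/(2\eta)$ for all $k$. Sum the identities
\[
\ip{y^k}{a^k}=\Phi(s^{k-1})-\Phi(s^k)+\Delta(s^{k-1},y^k),
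\]
and use $\Phi(0)=\eta w$ and $\Phi(s^K)\ge\ip a{s^K}$. For every fixed $a\in A$ and for $\eta=V\sqrt{K/2}$ we get
\begin{equation}
\label{regret}
\frac1K\,\E\sum_{k=1}^K\ip{g^k}{a^k-a}\le\frac{\eta w}K+\frac{wV^2}{2\eta}=wV\sqrt{2/K}.
\end{equation}
Let $x^*$ minimize $F$ over $\C$, and take $a\in A$ nearest to $x^*$ in $|\cdot|_\G$. Both $|x^*-a|_\G$ and $|x^k-a^k|_\G$ are at most $d_\G(A,\C)$, and $g^k\in\G$. By convexity,
\begin{equation}
\label{transfer}
\E F(\hat x)-F(x^*)\le\frac1K\,\E\sum_k\ip{g^k}{x^k-x^*}\le wV\sqrt{2/K}+2d_\G(A,\C).
\end{equation}

In Model I, $y^k=g^k+\sigma\sqrt K Z^k$ and $R^2\le\sigma^2K$. By (\ref{bregman}) we may take $V=\sigma\sqrt{2K}$. This gives $\eta=\sigma K$ and the stated bound.

In Model II, condition on the past and on the chosen agent. The density of $y^k$ is at most twice that of $\tau Z$, for a value $\tau\le3j(j+1)/\epsilon$. As $\Delta\ge0$, (\ref{bregman}) bounds its conditional mean by $w\tau^2/\eta$. The variable $j-1$ is binomial with mean at most $1$, so $\E\tau^2\lesssim\epsilon^{-2}$. We may thus take $V\asymp1/\epsilon$, and $V\sqrt{2/N}\asymp\sigma$. \hfill$\square$

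\section{Proof of Lemma \ref{dual}}
\label{app:dual}
If $D$ is $\tau$-admissible, then $h_\C(D)\le h_A(D)+d_\G(A,\C)$ because $D\in\G$. Jensen's inequality gives $\E h_A(D)\le\tau w(A)$. Hence $W^*_\tau\le W_\tau$.

For the converse, fix $\iota>0$ and an $\iota$-net $x_1,\dots,x_n\in\C$ of $\C$ in $|\cdot|_\G$. For $a=(a_1,\dots,a_n)\in(\R^d)^n$ define
\[
\Psi(a)=\E\max_{l\le n}\big\{\tau\ip{a_l}Z+|x_l-a_l|_\G\big\}.
\]
With $A=\{a_1,\dots,a_n\}$ we have $\Psi(a)\ge\tau w(A)$ and $\Psi(a)\ge\max_l|x_l-a_l|_\G\ge d_\G(A,\C)-\iota$. Therefore
\begin{equation}
\label{psi}
2\inf_a\Psi(a)\ge W_\tau-\iota .
\end{equation}

A \emph{selection rule} is a measurable map $p$ from $\R^d$ to the probability vectors on $\{1,\dots,n\}$. Let $\mathcal K$ be the set of tuples $(\zeta_l,\gamma_l)_{l\le n}$ such that, for some selection rule,
\[
\zeta_l=\tau\,\E[p_l(Z)Z],\qquad\gamma_l\in\E[p_l(Z)]\cdot\G\qquad(l\le n).
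\]
The selection rules form a convex and weakly compact subset of $L_2$, and $\G$ is convex and compact. So $\mathcal K$ is a convex compact set of finite dimension. Maximizing first over the $\gamma_l$ and then over $p$ shows that
\[
\Psi(a)=\max_{\mathcal K}\sum_l\big(\ip{a_l}{\zeta_l-\gamma_l}+\ip{x_l}{\gamma_l}\big).
\]
The sum is affine in each of its two arguments, so the minimax theorem lets us exchange $\inf_a$ and $\max_{\mathcal K}$. The infimum over $a$ is $-\infty$ unless $\zeta_l=\gamma_l$ for all $l$. Hence some selection rule $p$ satisfies $\zeta_l\in\E[p_l(Z)]\cdot\G$ for all $l$ and $\sum_l\ip{x_l}{\zeta_l}=\inf_a\Psi(a)$.

Given $Z$, draw $M$ from $p(Z)$, and put $D=\tau\E[Z\mid M]$. On $\{M=l\}$ we have $D=\zeta_l/\E[p_l(Z)]\in\G$, so $D$ is $\tau$-admissible. Moreover $\E h_\C(D)\ge\E\ip{x_M}D=\inf_a\Psi(a)$. Now use (\ref{psi}) and let $\iota\to0$. \hfill$\square$

\section{Proof of Lemma \ref{key}}
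\label{app:key}
Rounding the outputs to a fine finite net of $\C$ preserves (b) and increases $\alpha$ by an arbitrarily small amount. We may therefore assume that all $P_\theta$ and $Q$ live on one finite set. All the vectors $D_j$ below then take finitely many values.

Let $\tau=\sigma/(2\sqrt\kappa)$, and let $D_0$ be $\tau$-admissible. Given $D_j$, draw $\hat x_j\sim P_{D_j}$ and set $D_{j+1}=\E[D_j\mid\hat x_j]$. By induction, using the convexity of $\G$ and Jensen's inequality,
\begin{equation}
\label{subg}
D_j\in\G,\qquad\E D_j=0,\qquad\E e^{\ip z{D_j}}\le e^{\tau^2\norm z^2/2}\quad(z\in\R^d).
\end{equation}

\textbf{The value drops slowly.} By (a),
\begin{equation}
\label{value}
\E h_\C(D_{j+1})\ge\E\ip{\hat x_j}{D_{j+1}}=\E\ip{\hat x_j}{D_j}\ge\E h_\C(D_j)-\alpha .
\end{equation}

\textbf{The norm drops quickly.} Let $\mu$ be the law of $D_j$. Let $\mu_x$ be its law given $\hat x_j=x$, with mean $b_x$. The variational formula for relative entropy and (\ref{subg}) give
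\[
\KL(\mu_x\|\mu)\ge\sup_z\big\{\ip z{b_x}-\tau^2\norm z^2/2\big\}=\frac{\norm{b_x}^2}{2\tau^2}.
\]
The average of the left side is the mutual information $I(D_j;\hat x_j)$, which is at most $\E\,\KL(P_{D_j}\|Q)$. By (b),
\[
\E\norm{D_{j+1}}^2\le2\tau^2\kappa\Big(1+\frac{\E\norm{D_j}^2}{\sigma^2}\Big)=\frac{\sigma^2+\E\norm{D_j}^2}2 .
\]
Initially $\E\norm{D_0}^2\le\min\{R^2,\sigma^2d\}\le4^L\sigma^2$. For $J=\lceil2L\rceil\le3L$ we obtain $\E\norm{D_J}^2\le2\sigma^2$.

\textbf{What is left.} Shrinking a vector of $\G$ keeps it in $\G$, so (c) implies
\[
h_\C(\theta)+h_\C(-\theta)\le\kappa\alpha\,(1+\kappa\norm\theta/\sigma)\qquad(\theta\in\G).
\]
Since $\E D_J=0$, we have $\E h_\C(-D_J)\ge0$. Thus $\E h_\C(D_J)\le\kappa\alpha(1+\sqrt2\kappa)\le3\kappa^2\alpha$. Together with (\ref{value}), this gives $W^*_\tau\le3(L+\kappa^2)\alpha$. Finally, (\ref{W}) and Lemma \ref{dual} give $W_\sigma\le(\sigma/\tau)W_\tau\le4\sqrt\kappa\,W^*_\tau$. \hfill$\square$

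\section{Proof of Theorem \ref{sharp}}
\label{app:sharp}
\textbf{The sets.} Fix $J\ge2$ and a large absolute integer constant $b$. Put $d_j=(bJ^8)^j$. A \emph{node of depth} $j\in\{0,\dots,J\}$ is a sequence $v=(u_1,\dots,u_j)$ with $u_i\in\{\pm1\}^{d_i}$. The nodes form a tree. Each node of depth $j<J$ owns a separate block of $d_{j+1}$ coordinates.

For a node $v=(u_1,\dots,u_j)$, let $g_v$ have the entries $u_i$ in the block of $(u_1,\dots,u_{i-1})$ for each $i\le j$, and zeros elsewhere. Define $x_v$ in the same way, with $u_i/d_i$ in place of $u_i$. Let
\[
\G=\mathrm{conv}\{\pm g_v\},\qquad\C=\mathrm{conv}\{x_v\}.
\]
Then $R^2=\sum_{j=1}^Jd_j\le d$, so $L\asymp J\log J$. Also $\norm{x_v}^2\le2/d_1$.

Given $Z$, walk down from the root, moving at each node to the child given by the signs of $Z$ in that node's block. If $M$ is the leaf reached, then $\E[Z\mid M]=\sqrt{2/\pi}\,g_M\in\G$. Since $\ip{x_M}{g_M}=J$, Lemma \ref{dual} gives $W_1\ge\sqrt{2/\pi}\,J\gtrsim L/\log L$.

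For $g\in\G$ and a node $v$ of depth $j<J$, let $g[v]$ be the restriction of $g$ to the block of $v$, and put $m_v(g)=\norm{g[v]}/\sqrt{d_{j+1}}$. By convexity, the numbers $m_v(g)$ at any one depth add up to at most $1$. If $v'$ is a child of $v$, then
\begin{equation}
\label{edge}
|\ip g{x_{v'}-x_v}|\le m_v(g).
\end{equation}

\textbf{The protocol.} There are $J^2$ epochs, each with $n\ge R^2$ iterates. The gradient at each iterate is released twice, with independent Gaussian noise. After averaging over the agents, each release has noise variance $2J^2n$ per coordinate. There are $2J^2n$ releases, so the protocol is private as in Theorem \ref{privacy}.

We keep a list of nodes, which starts with the root alone. In each epoch, restart Algorithm \ref{alg} with $A$ the convex hull of the listed $x_v$ and with $x^k=a^k$, using only the first releases. Let $\bar g\in\G$ be the average gradient in the epoch. The average of the second releases is $Y=\bar g+\sqrt2JZ$, with $Z$ independent of $\bar g$. For nodes of depth $1\le j<J$ put
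\[
\hat m_v=\norm{Y[v]}^2/d_{j+1}-2J^2 .
\]
At the end of the epoch, add to the list all nodes with $\hat m_v\ge1/(2J^2)$, unless there are more than $2J^2$ of them. The final output is the average of all iterates.

\textbf{The loss.} Gaussian and $\chi^2$ tail bounds give, for an absolute constant $c>0$,
\[
\Pr\big[|\hat m_v-m_v(\bar g)^2|>1/(4J^2)\big]\le4e^{-cd_{j+1}/J^8}=4e^{-cbd_j}.
\]
There are at most $4^{d_j}$ nodes of depth $j$. For large $b$, with probability at least $1-1/J$ no such deviation occurs in any epoch. On this event, every node that passes the test has $m_v(\bar g)\ge1/(2J)$, so at most $2J^2$ nodes pass. Every node with $m_v(\bar g)\ge1/J$ is then in the list after the epoch.

The minimizer is a convex combination of the points $x_u$. By convexity of $F$, it is enough to bound the expected average of $\ip{g^k}{x^k-x_u}$ by $5$ for each fixed node $u$. In a given epoch, let $v$ be the deepest listed node on the path from the root to $u$.

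The list never exceeds $3J^4$ nodes, so $w(A)\le\sqrt{6J^4/d_1}$. Apply (\ref{regret}) with $V^2=R^2+2J^2n$, conditionally on the earlier epochs. The expected average of $\ip{g^k}{x^k-x_v}$ over the epoch is at most $3Jw(A)\le1$.

It remains to bound $\ip{\bar g}{x_v-x_u}$. By (\ref{edge}) it is always at most $J$. It is at most $2$ unless some node $v'$ strictly between $v$ and $u$ has $m_{v'}(\bar g)\ge1/J$. On the event above, such a node enters the list and $v$ becomes deeper, which can happen in at most $J$ of the $J^2$ epochs. The average over the epochs is then at most $3$. The complementary event contributes at most $1$ to the expectation. The total is at most $5$. \hfill$\square$

\section{Proofs of Theorems \ref{gradside} and \ref{lp}}
\label{app:ex}
\textbf{Theorem \ref{gradside}.} Let $D$ be $\sigma$-admissible. Then $\E\norm D^2=\sigma\E\ip DZ\le\sigma w(\G)$. Since $\E D=0$, we also have $\E h_\C(D)\le r\,\E\norm D$. Lemma \ref{dual} gives the first claim.

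For the second claim we use restarts and majority selection, both standard \cite{NY}. Strong convexity forces $\C$ to have diameter at most $2R/m$, so the loss never exceeds $2R^2/m$. As $w(\G)\gtrsim R$, we may assume that $\sigma\le R$. Put $\ell=\log_2(2+R/\sigma)$, and divide the privacy budget equally among $\Theta(\ell^2)$ runs. Each run has noise level $\sigma'\asymp\ell\sigma$. Let $\omega=5\sqrt{\sigma'w(\G)}$.

Consider a run on the intersection of $\C$ with a ball of radius $r$ that contains the minimizer $x^*$. By the first claim and Theorem \ref{upper}, its expected loss is at most $\omega r$. So its output satisfies $\E\norm{\hat x-x^*}^2\le2\omega r/m$. If $r\ge288\omega/m$, the output is within $r/6$ of $x^*$ with probability at least $3/4$. Among $O(\ell)$ independent runs, a majority are this close, except with probability $4^{-\ell}$. In that case some output is within $r/3$ of a majority of the outputs, and any such output is within $r/2$ of $x^*$. We take it as the new center (or any output, if there is none) and halve $r$.

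Start from $r=2R/m$. Since $\omega\ge\sqrt{\sigma R}$, at most $\ell$ stages bring $r$ below $288\omega/m$. A last run then has loss $O(\omega^2/m)=O(\ell\sigma w(\G)/m)$. Some stage fails with probability at most $\ell4^{-\ell}\le\sigma/R$, which adds $O(\sigma R/m)$ to the loss. \hfill$\square$

\medskip\noindent
\textbf{Theorem \ref{lp}.} Here $h_\C=\norm{\cdot}_{q'}$, and $1/p+1/q>1$ means $p<q'$. In that case, for every $\sigma$-admissible $D$,
\[
\E\norm D_{q'}\le\E\big[\norm D_p^{p/q'}\norm D_\infty^{1-p/q'}\big]\le(\sigma\E\norm Z_\infty)^{1-p/q'}\le u^{1-p/q'} .
\]
For the lower bound let $s=\lfloor u^{-p}\rfloor\in[1,\sqrt d]$, and take $s$ disjoint blocks of $\lfloor\sqrt d\rfloor$ coordinates. Let $M$ record, in each block, the position and sign of the entry of $Z$ that is largest in absolute value. Then $D=\sigma\E[Z\mid M]$ has exactly $s$ nonzero entries. Their common absolute value is at most $u$ and is $\gtrsim u$. So $D\in\G$ and $\norm D_{q'}\gtrsim u^{1-p/q'}$. When $p\ge q'$, this power of $u$ is at least $1$. Lemma \ref{dual} finishes the proof. \hfill$\square$

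\section{Proof of Theorem \ref{gauss}}
\label{app:gauss}
(i) Since $\C=-\C$, replacing $A$ by $(A-A)/2$ increases neither term of (\ref{W}). So we may assume that $h_A$ is a seminorm. Given $Y=\theta+\sigma Z$, let $\hat\theta$ minimize $h_A(Y-\cdot)$ over $\G$. As $\hat\theta-\theta\in2\G$,
\[
\norm{\hat\theta-\theta}_X\le h_A(\hat\theta-\theta)+2d_\G(A,\C)\le2\sigma h_A(Z)+2d_\G(A,\C).
\]
Hence $\EST\le2W_\sigma$.

Conversely, take an estimator of risk $\alpha$. Let $P_\theta$ be the law of a maximizer of $\ip{\hat\theta}{\cdot}$ over $\C$, and let $Q=P_0$. Then (a) holds with $2\alpha$, and $\KL(P_\theta\|Q)\le\norm\theta^2/(2\sigma^2)$. Pinsker's inequality and (\ref{twopoint}) give (c) with $\kappa=8$. Lemma \ref{key} applies.

(ii) If $e<e_k$, the set defining $e_k$ contains $2^k+1$ points at mutual $X$-distance more than $e$. After scaling by $1/8$, the corresponding Gaussian laws have pairwise divergence at most $(k+1)/32$. Le Cam's two-point bound for $k=0$, and Fano's inequality for $k\ge1$, give $\EST\gtrsim e$.

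For the upper bound, let $e^*=\sup_ke_k$ and fix an optimal cover for each $k$. To each center $z$ attach a maximizer $x(z)$ of $\ip z\cdot$ over $\C$. Given $\theta\in\G$, put $k=\lfloor\norm\theta^2/\sigma^2\rfloor$, choose a center $z$ of the $k$th cover within $e_k$ of $\theta$, and let $P_\theta$ be the point mass at $x(z)$. Then (a) holds with $2e^*$. Let $Q$ give mass $2^{-2k-1}$ to $x(z)$ for each of the $2^k$ centers of the $k$th cover. Then $\KL(P_\theta\|Q)\le(2k+1)\ln2$. If $\norm\theta\le\sigma$, the points $\pm\theta$ lie in one ball of radius $e_0$, so $h_\C(\theta)+h_\C(-\theta)=2\norm\theta_X\le2e^*$. This is a $(2e^*,2)$-response. Lemma \ref{key} and part (i) give $\EST\lesssim Le^*$.

(iii) The bound on $\E\sum_k\ip{g^k}{x^k-x^*}$ in (\ref{transfer}) does not use that the $g^k$ are gradients of one function. With $V=\sqrt2\,\tau$ it gives the upper bound.

For the lower bound, use the loss $-\ip\theta\cdot$ in every round. Let $P_\theta$ be the law of the learner's average iterate, and let $Q=P_0$. If the regret is at most $K\alpha$, then (a) holds, and $\KL(P_\theta\|Q)\le K\norm\theta^2/(2\tau^2)=\norm\theta^2/(2\sigma^2)$. We conclude as in (i). \hfill$\square$

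\end{document}
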